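# The Worst-Case Duality Gap of Polynomial Dual Functions in Infinite Horizon Control with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Pickenhain and Lykina verify optimality on an infinite horizon by dual functions which are linear or quadratic in the state and have time-dependent coefficients. We determine how much is gained, in the worst case, by admitting degree $d$. Suppose that the integrand is bounded and Lipschitz, that the dynamics are Lipschitz and do not point outward outside some ball, and that trajectories separate at most at the exponential rate $L$. For a density $\nu$, the duality gap is then at most a constant times $\int_0^\infty\min\{1,e^{Lt}/d\}\nu(t)\,dt$. One autonomous problem in three dimensions attains this order for every density. For $\nu=e^{-\rho t}$ with $\rho\ne L$ the order is $d^{-\min\{1,\rho/L\}}$, and it is attained with data that are polynomial on an invariant ball. For exponential densities and at least two state variables, no other fixed class of dual functions of the same Vapnik–Chervonenkis dimension has a smaller worst-case order. In a final example the linear approach proves local optimality and the minimum is global with quadratic growth, yet the gap has the worst possible order.

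## 1 Introduction

Optimality on an unbounded interval is often proved by exhibiting a solution of a Hamilton–Jacobi inequality, as in the duality of Klötzler [7]. If all smooth functions are admitted, the dual bound is exact under suitable convexity and compactness assumptions, see Fleming and Vermes [4], Vinter [14], and Gaitsgory and Quincampoix [5]. In practice one needs an ansatz. Pickenhain and Lykina [11] use functions which are linear or quadratic in the state, with coefficients in weighted Sobolev spaces. They prove weak duality and, under a concavity condition, local optimality. The natural way to reach global optimality without concavity is to raise the degree. We ask how fast the gap then closes, and whether another ansatz would do better.

Polynomial dual functions also underlie the sum-of-squares hierarchy of Lasserre, Henrion, Prieur and Trélat [9]. Korda, Henrion and Jones [8] bounded its error from above for discounted problems with a smooth value function, and Schlosser, Tacchi and Lazarev [12] improved their estimate. These bounds include the cost of a sum-of-squares representation, which our upper bound does not. Lower bounds are known for approximating a function on a whole domain, see Maiorov and Ratsaby [10] and, for max-plus methods, Gaubert, McEneaney and Qu [6]. It is also classical that a discounted value function may be only Hölder continuous, with exponent $\rho/L$ [1].

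These facts give no lower bound for the duality gap, because the gap is measured at one initial state and the coefficients may depend freely on time. For a problem without controls, the quadratic approach already has no gap, however rough the value function is. Our lower bounds therefore use the cost of reaching a point together with the cost of continuing from it. We know of no earlier determination of the worst-case order of this gap.

The problem is stated in section 2 and its dual of degree $d$ in section 3. The fourth section proves the upper estimate by smoothing a subsolution, as in [4], with a Jackson kernel. The fifth section contains the matching lower estimates. For polynomials we use Bernstein's inequality, in the spirit of Stengle's degree bounds for static positivity certificates [13]. For arbitrary classes we use a shattering argument of the kind found in [10]. With polynomial data, the case $\rho=L$ is settled only up to a factor $\log d$. We end with an example which fulfills the pointwise sufficiency conditions of [11].

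## 2 Problem Formulation

Let $\nu:[0,\infty)\to(0,\infty)$ be a *density*, that is, a continuous integrable function, and let $U$ be a nonempty compact subset of a Euclidean space. We minimize

$$J(x,u)=\int_0^\infty f(t,x(t),u(t))\,\nu(t)\,dt \tag{1}$$

over all measurable $u$ and locally absolutely continuous $x$ with

$$\dot x(t)=g(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.}, \tag{2}$$

$$x(0)=x_0\in\mathbb R^n. \tag{3}$$

The functions $f$ and $g$ are continuous, except for jumps at a locally finite set of times. With positive constants $M,L,r$ we assume the following.

**(A1)** The functions $f(t,\xi,v)$ and $g(t,\xi,v)$ are Lipschitz in $\xi$ with constant $M$. Moreover, $|f|\le M$ and $|g(t,0,v)|\le M$.

**(A2)** Two solutions of (2) with the same control satisfy $|x(t)-\tilde x(t)|\le Me^{L(t-s)}|x(s)-\tilde x(s)|$ for $t\ge s$.

**(A3)** We have $|x_0|\le r$, and $\langle\xi,g(t,\xi,v)\rangle\le0$ for $|\xi|\ge r$.

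All solutions of (2) are then bounded together with their derivatives. Hence they belong to the spaces $W^{1,n}_{p,\nu}$, $p<\infty$, used in [11]. Growing states are treated in Corollary 1.

We write $V(t,\xi)$ for the infimum of $\int_t^\infty f\nu\,ds$ over the solutions of (2) with $x(t)=\xi$. We write $W(t,\xi)$ for the infimum of $\int_0^tf\nu\,ds$ over the solutions of (2), (3) with $x(t)=\xi$, where $\inf\emptyset=+\infty$. The results are expressed through

$$\omega(d)=\int_0^\infty\min\{1,e^{Lt}/d\}\,\nu(t)\,dt,\qquad d\ge1. \tag{4}$$

This function is nonincreasing, and $\omega(ad)\ge\omega(d)/a$ for $a\ge1$. Its order as $d\to\infty$ is as follows.

| density | order of $\omega(d)$ |
|---|---|
| $e^{-\rho t}$, $\rho>L$ | $1/d$ |
| $e^{-\rho t}$, $\rho=L$ | $(\log d)/d$ |
| $e^{-\rho t}$, $0<\rho<L$ | $d^{-\rho/L}$ |
| $(1+t)^{-1-a}$, $a>0$ | $(\log d)^{-a}$ |

## 3 Duality Theory for Degree $d$

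Let $X\ni x_0$ be a closed set which no solution of (2) can leave, for instance $X=\mathbb R^n$. We put

$$\mathcal D\varphi(t,\xi,v)=\partial_t\varphi(t,\xi)+\langle\partial_\xi\varphi(t,\xi),g(t,\xi,v)\rangle+f(t,\xi,v)\nu(t).$$

**Definition 1.** *A function $\varphi$ is a dual function on $X$ if, along every solution of (2) starting at any time $t_0$ from any point of $X$,*

1. *the function $t\mapsto\varphi(t,x(t))+\int_{t_0}^tf\nu\,ds$ is nondecreasing;*
2. *$\varphi(t,x(t))\to0$ as $t\to\infty$.*

*The set $Y_d(X)$ consists of all $\varphi(t,\xi)=\sum_{|\alpha|\le d}a_\alpha(t)\xi^\alpha$ with locally absolutely continuous coefficients which have property 2 and satisfy $\mathcal D\varphi\ge0$ on $X\times U$ for almost all $t$. The duality gap of degree $d$ is*

$$G_d(X)=V(0,x_0)-\sup\{\varphi(0,x_0):\varphi\in Y_d(X)\}.$$

By the chain rule, the elements of $Y_d(X)$ are dual functions. Clearly $G_d(X)\le G_d(\mathbb R^n)$. If $S$ is admissible in the dual problem $(D_\infty)$ of [11], then $-S\in Y_2(\mathbb R^n)$, with property 2 supplied by Lemma 1 of that paper.

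**Lemma 1.** *Let $\varphi$ be a dual function on $X$ and let $\varepsilon=V(0,x_0)-\varphi(0,x_0)$. Then*

$$V(0,x_0)-W(t,\xi)-\varepsilon\le\varphi(t,\xi)\le V(t,\xi)\qquad(t\ge0,\ \xi\in X). \tag{5}$$

*In particular, $\varepsilon\ge0$.*

*Proof.* Along a solution starting from $(t,\xi)$ we have $\varphi(t,\xi)\le\varphi(T,x(T))+\int_t^Tf\nu\,ds$. Letting $T\to\infty$ gives the right inequality. Along a solution from $(0,x_0)$ to $(t,\xi)$ we have $\varphi(0,x_0)\le\varphi(t,\xi)+\int_0^tf\nu\,ds$, which gives the left one. □

*Remark.* Roughness of $V$ alone causes no gap. Let $U$ be a single point, let $x^*$ be the trajectory, and let $f^*$ be the integrand along it. Given $\eta,T>0$, solve $\dot q=-2Mq-M^2\nu/(4\eta)$ with $q(T)=0$. Put

$$\varphi(t,\xi)=\int_t^T(f^*-\eta)\nu\,ds-q(t)|\xi-x^*(t)|^2-M\int_T^\infty\nu\,ds\qquad(t\le T),$$

and $\varphi=-M\int_t^\infty\nu\,ds$ for $t\ge T$. With $z=|\xi-x^*(t)|$ we have $\mathcal D\varphi\ge(\eta-Mz+M^2z^2/(4\eta))\nu\ge0$ for $t<T$. Letting $\eta\to0$ and $T\to\infty$ shows that $G_2(\mathbb R^n)=0$.

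## 4 The Upper Estimate

**Theorem 1.** *Under (A1)–(A3) there is a constant $C=C(n,M,L,r)$ such that, for every density and every $d\ge2$,*

$$G_d(\mathbb R^n)\le C\,\omega(d).$$

*Proof.* After scaling the state we may assume $r=1$. Put $\tau=L^{-1}\log d$ and $I=\int_0^\tau e^{Ls}\nu(s)\,ds$, so that $\omega(d)=I/d+\int_\tau^\infty\nu\,ds$.

*The finite horizon.* Let $V_\tau$ be the value function of the problem ending at time $\tau$. By (A1) and (A2), $V_\tau(t,\cdot)$ has the Lipschitz constant

$$\Lambda(t)=M^2\int_t^\tau e^{L(s-t)}\nu(s)\,ds.$$

By dynamic programming [1], $V_\tau$ is locally Lipschitz and $\min_v\mathcal DV_\tau=0$ almost everywhere. The function $\lambda=\Lambda+\nu$ satisfies $\int_0^\tau\lambda\,dt\le CI$.

Choose a smooth $\chi$ which equals 1 for $|\xi|\le3$ and 0 for $|\xi|\ge4$, and put

$$\psi(t,\xi)=V_\tau(t,0)+\chi(\xi)\big(V_\tau(t,\xi)-V_\tau(t,0)\big).$$

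Then $\psi=V_\tau$ for $|\xi|\le3$. Almost everywhere we have $|\partial_\xi\psi|\le C\Lambda$ and, by the equation for $V_\tau$, $|\partial_t\psi|\le C\lambda$.

*Smoothing.* Let $m$ be the largest odd integer with $8n(m-1)+2\le d$. Then $m\ge d/(18n)$. With the Chebyshev polynomial $T_m$, put

$$K(z)=c_m\prod_{i=1}^n\big(T_m(z_i/6)/z_i\big)^4,$$

where $c_m$ makes the integral over $Q=[-6,6]^n$ equal to 1. This is a nonnegative polynomial of degree $D=4n(m-1)$. On $[-1,1]$ we have $|T_m(s)|=|\sin(m\arcsin s)|\le\min\{1,m|s|\}$, and $|T_m(s)|\ge m|s|/2$ for $|s|\le1/(2m)$. Hence

$$\int_Q|z|K(z)\,dz\le C/m\le C/d. \tag{6}$$

Define

$$P(t,\xi)=V_\tau(t,0)+\int_{\mathbb R^n}\big(\psi(t,\eta)-V_\tau(t,0)\big)K(\xi-\eta)\,d\eta .$$

This is a polynomial in $\xi$ of degree at most $D$ with Lipschitz coefficients, and $P(\tau,\cdot)=0$. For $|\xi|\le2$ it equals $\int_Q\psi(t,\xi-z)K(z)\,dz$. There $\mathcal DP(t,\xi,v)$ is the $K$-average of

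$$\partial_t\psi(t,\xi-z)+\langle\partial_\xi\psi(t,\xi-z),g(t,\xi,v)\rangle+f(t,\xi,v)\nu(t).$$

For $|z|<1$ this expression is at least $\mathcal DV_\tau(t,\xi-z,v)-M\lambda|z|\ge-M\lambda|z|$. For $|z|\ge1$ it is at least $-C\lambda\ge-C\lambda|z|$. By (6), for almost all $t$,

$$\mathcal DP\ge-C_1\lambda/d\qquad(|\xi|\le2). \tag{7}$$

*Extension to all states.* The first derivatives of $P$ are polynomials in $\xi$ of degree at most $D$, bounded by $C\lambda$ for $|\xi|\le2$. By Chebyshev's inequality [2], a polynomial of degree at most $D$ which is bounded by 1 on $[-1,1]$ is bounded by $|2s|^D$ for $|s|\ge1$. Applying this on lines through the origin gives

$$\mathcal DP\ge-C_2\lambda|\xi|^{D+1}\qquad(|\xi|\ge2). \tag{8}$$

Let $B(\xi)=(|\xi|^2/2)^{D+1}$. Its degree is at most $d$, and $B\ge|\xi|^{D+1}$ for $|\xi|\ge2$. By (A3),

$$\langle\nabla B,g\rangle\le b:=2M(D+1)2^{-D}\quad\text{everywhere}.$$

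With $\theta(t)=C_2\int_t^\tau\lambda\,ds$ we set

$$\varphi=P-\theta B-\int_t^\tau\Big(\frac{C_1\lambda}{d}+b\theta\Big)ds-M\int_\tau^\infty\nu\,ds\qquad(t\le\tau),$$

and $\varphi=-M\int_t^\infty\nu\,ds$ for $t\ge\tau$. The two definitions agree at $\tau$. For $t<\tau$, (7) and (8) give

$$\mathcal D\varphi\ge\mathcal DP+C_2\lambda B+C_1\lambda/d\ge0.$$

For $t>\tau$ the inequality and property 2 are evident. Thus $\varphi\in Y_d(\mathbb R^n)$.

Finally, $V(0,x_0)\le V_\tau(0,x_0)+M\int_\tau^\infty\nu\,ds$. By (6), $|P(0,x_0)-V_\tau(0,x_0)|\le C\Lambda(0)/d\le CI/d$. Since $B(x_0)\le2^{-D}$ and $\theta\le CI$, we obtain

$$V(0,x_0)-\varphi(0,x_0)\le CI\Big(\frac1d+(1+\tau)(D+1)2^{-D}\Big)+2M\int_\tau^\infty\nu\,ds\le C\omega(d).\qquad\square$$

*Remark.* All coefficients of $\varphi$ except the constant term have compact support. The estimate therefore remains true if these coefficients are required to lie in weighted spaces as in [11].

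## 5 Lower Estimates

### 5.1 Auxiliary Result

We use Bernstein's inequalities [2]. A trigonometric polynomial $R$ of degree $d$ satisfies $\|R'\|_\infty\le d\|R\|_\infty$. An algebraic polynomial $P$ of degree $d$ satisfies $|P'(s)|\le d(1-s^2)^{-1/2}\max_{[-1,1]}|P|$ for $|s|<1$.

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $d$, where $d\ge1$, and let $\varepsilon\ge0$.*

*(a) If $|P(s)|\le\varepsilon$ for $1/(4d)\le|s|\le1$, then $|P(0)|\le2\varepsilon$.*

*(b) Let $0<\beta\le1$ and $K,\kappa>0$. If*

$$-\varepsilon-K|s|^\beta\le P(s)\le-\kappa|s|^\beta\quad\text{on }[-1,1],$$

*then $\varepsilon\ge c\,d^{-\beta}$, where $c=c(\beta,K,\kappa)>0$.*

*Proof.* (a) Let $A=\max_{[-1,1]}|P|$. Since $|P'|\le2dA$ on $[-1/4,1/4]$, we have $A\le\varepsilon+A/2$.

(b) Replacing $P$ by its even part, we may assume that $P$ is even. The even trigonometric polynomial $q(\vartheta)=\sin(d\vartheta)/(d\sin\vartheta)$ satisfies $|q|\le1$ and $|q\sin\vartheta|\le1/d$. Hence $R(\vartheta)=q(\vartheta)P(\sin\vartheta)$ is even, has degree at most $2d$, and is bounded by $A=\varepsilon+Kd^{-\beta}$. From $R(0)\ge-\varepsilon$, $R'(0)=0$ and $|R''|\le4d^2A$ we get

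$$R(\theta/d)\ge-\varepsilon-2A\theta^2.$$

For $0<\theta\le1/2$ we have $q(\theta/d)\ge1/2$ and $\sin(\theta/d)\ge\theta/(2d)$, so $R(\theta/d)\le-\kappa\theta^\beta d^{-\beta}/4$. Therefore

$$(1+2\theta^2)\,\varepsilon\ge(\kappa\theta^\beta/4-2K\theta^2)\,d^{-\beta}.$$

A small fixed $\theta$ proves the claim. □

### 5.2 The Main Result on Polynomial Dual Functions

The following system can travel around a cone but cannot enter it. Near the vertex, a polynomial of degree $d$ cannot detect the excluded region. Moreover, one of the controls magnifies this region at the rate $L$.

Let $n=3$, let $X$ be the closed unit ball, and let $U=\{v\in\mathbb R^4:v_i\ge0,\ \sum v_i\le1\}$. Put $x_0=a=(\frac14,0,\frac14)$, $b=(0,0,\frac14)$ and $R\xi=(-\xi_2,\xi_1,0)$. Define

$$g(\xi,v)=L\,(1-|\xi|^2)^+\,(v_1\xi+v_2R\xi-v_3a-v_4b), \tag{9}$$

$$f(\xi)=-\min\{1,\ell(\xi)^+\},\qquad\ell(\xi)=\xi_3-\sqrt{\xi_1^2+\xi_2^2}. \tag{10}$$

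**Theorem 2.** *The problem (9), (10) satisfies (A1)–(A3) with the given $L$. For every density there are $c,C>0$ such that*

$$c\,\omega(d)\le G_d(X)\le G_d(\mathbb R^3)\le C\,\omega(d)\qquad\text{for all }d\ge2.$$

*Proof.* Conditions (A1) and (A3) are clear. Inside the ball, the Jacobians of the four fields in (9), divided by $L$, have the quadratic forms

$$(1-|\xi|^2)|w|^2-2\langle\xi,w\rangle^2,\quad-2\langle\xi,w\rangle\langle R\xi,w\rangle,\quad2\langle\xi,w\rangle\langle a,w\rangle,\quad2\langle\xi,w\rangle\langle b,w\rangle.$$

Each is at most $|w|^2$. For the second one this uses $\xi\perp R\xi$. Outside the ball $g=0$. Hence $\langle g(\xi,v)-g(\eta,v),\xi-\eta\rangle\le L|\xi-\eta|^2$, which gives (A2). The upper estimate now follows from Theorem 1.

Along an admissible pair put $w_i=L(1-|x|^2)u_i\ge0$. Then

$$x(t)+\int_0^t\Phi(t,s)\big(w_3(s)a+w_4(s)b\big)\,ds=\Phi(t,0)a,$$

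where the transition matrix $\Phi$ of $\dot z=w_1z+w_2Rz$ is a positive multiple of a rotation about the third axis. The function $\ell$ is superadditive, positively homogeneous and invariant under these rotations. Since $\ell(a)=0<\ell(b)$, it follows that

$$\ell(x(t))\le0\quad\text{for all }t. \tag{11}$$

Thus $V(0,x_0)=0$.

Let $0<h\le|s|\le1/4$. The point $(s,0,h)$ is reached by three motions. Move along $-a$ to $(|s|,0,|s|)$, rotate by $\pi$ if $s<0$, and move along $-b$. Throughout we have $|x|^2\le1/8$, so the time needed is at most $\frac87(2+\pi)/L<t_0:=6/L$. The control $v=0$ then keeps the state at rest. Hence $W(t_0,\cdot)=0$ and $V(t_0,\cdot)\le0$ at these points.

Let $\varphi\in Y_d(X)$, $\varepsilon=-\varphi(0,x_0)$ and $h=1/(16d)$. By (5), the polynomial $P(s)=\varphi(t_0,(s/4,0,h))$ satisfies the hypothesis of Lemma 2(a). Using (5) once more,

$$-2\varepsilon\le P(0)\le V(t_0,(0,0,h)). \tag{12}$$

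From $(0,0,h)$ the control $v=(1,0,0,0)$ produces the solution $(0,0,y(t))$ with $\dot y=Ly(1-y^2)$. With $z=he^{L(t-t_0)}$ we have $y^2=z^2/(1-h^2+z^2)$, so

$$y(t)\ge\tfrac12\min\{1,he^{L(t-t_0)}\}. \tag{13}$$

Along this solution $f=-y$. Therefore (12) yields

$$2\varepsilon\ge\frac1{32e^6}\int_{t_0}^\infty\min\{1,e^{Lt}/d\}\,\nu\,dt\ge\frac1{32e^6}\,\frac{\int_{t_0}^\infty\nu\,dt}{\int_0^\infty\nu\,dt}\;\omega(d).$$

The last step holds because $\min\{1,e^{Lt}/d\}$ is nondecreasing in $t$. □

The integrand (10) is only Lipschitz. For exponential densities, smoothness of the data does not improve the exponent.

**Theorem 3.** *Let $\rho,L>0$ and $\nu=e^{-\rho t}$. There is an autonomous problem satisfying (A1)–(A3), with $n\le3$, $X$ the unit ball and $U$ a polytope, such that $f$ and $g$ are polynomial on $X\times U$ and affine in $v$, and*

$$G_d(X)\ge c\,d^{-\min\{1,\rho/L\}}\qquad(d\ge2)$$

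*with some $c>0$. For $\rho\ne L$ this is the exact order of $G_d(X)$.*

*Proof.* Let $\rho\le L$. Keep the dynamics (9), add a control $v_5\in[0,1]$, and put

$$f=v_5(\xi_1^2+\xi_2^2-\xi_3^3)\quad\text{on }X.$$

Extend $f$ by composing with the projection onto $X$. By (11) and $|x|\le1$, we have $f\ge0$ along admissible pairs, while $v_5=0$ gives $f=0$. So $V(0,x_0)=0$, and (12) holds as before. Taking $v_5=1$ along the solution in (13), we obtain

$$2\varepsilon\ge\frac18\int_{t_0+L^{-1}\log(16d)}^\infty e^{-\rho t}\,dt=c\,d^{-\rho/L}.$$

Let $\rho>L$. Take $n=1$, $x_0=0$, $U=[0,1]^2\times[-1,1]$ and

$$g=-\xi+v_1-v_2,\qquad f=v_1+v_2+v_3\xi,$$

with $f$ extended from $X$ in the same way. Conditions (A1)–(A3) hold. Since $|x(t)|\le\int_0^te^{s-t}(u_1+u_2)\,ds$, Fubini's theorem gives $\int|x|\nu\,dt\le\int(u_1+u_2)\nu\,dt$. Hence $V(0,0)=0$. For $|s|\le1/2$, constant controls show that

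$$W(1,s)\le2|s|,\qquad V(1,s)\le-\frac{e^{-\rho}}{1+\rho}\,|s|.$$

Now (5) and Lemma 2(b), applied to $\varphi(1,s/2)$ with $\beta=1$, give $G_d(X)\ge c/d$. The last assertion follows from Theorem 1. □

*Remark.* A polynomial $w$ of degree $d$ with $f-\rho w+\langle\nabla w,g\rangle\ge0$ on $X\times U$ gives $e^{-\rho t}w\in Y_d(X)$. So Theorem 3 also bounds from below the error at $x_0$ of every sum-of-squares relaxation of this inequality. For $\rho<L$, accuracy $\varepsilon$ can require a degree of order $\varepsilon^{-L/\rho}$.

**Corollary 1.** *Let $0\le\mu<L$ and $\int_0^\infty e^{\mu t}\nu\,dt<\infty$. In (A1), replace the bounds on $|f|$ and $|g|$ by $|f(t,0,v)|+|g(t,0,v)|\le Me^{\mu t}$. In (A3), require $\langle\xi,g\rangle\le\mu|\xi|^2$ for $|\xi|\ge re^{\mu t}$. Impose the conditions of Definition 1 on the set $|\xi|\le re^{\mu t}$. Then the gap of degree $d\ge2$ is at most a constant times*

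$$\int_0^\infty\min\{e^{\mu t},e^{Lt}/d\}\,\nu(t)\,dt,$$

*and a problem with $n=3$ and time-dependent data attains this order.*

*Proof.* The substitution $\xi=e^{\mu t}\zeta$ preserves the degree of dual functions. It produces the dynamics $e^{-\mu t}g(t,e^{\mu t}\zeta,v)-\mu\zeta$, the integrand $e^{-\mu t}f(t,e^{\mu t}\zeta,v)$ and the density $e^{\mu t}\nu$. After the integrand is truncated outside $|\zeta|\le r$, these data satisfy (A1)–(A3) with the rate $L-\mu$. Theorem 1 gives the estimate. The inverse substitution, applied to Theorem 2 with the rate $L-\mu$, shows that it is attained. □

For $\nu=e^{-\rho t}$ and $\mu<\rho<L$ the order is $d^{-(\rho-\mu)/(L-\mu)}$. Condition (32) of [11] asks that the growth rate permitted by the weighted space be smaller than $\rho$. The exponent tends to zero as $\mu$ approaches this threshold.

### 5.3 Arbitrary Classes of Dual Functions

**Definition 2.** *Let $\mathcal F$ be a nonempty family of real functions on $\mathbb R^n$. Its Vapnik–Chervonenkis (VC) dimension is the supremum of the cardinalities of finite sets $\Gamma$ all of whose subsets have the form $\Gamma\cap\{\phi>a\}$ with $\phi\in\mathcal F$, $a\in\mathbb R$.*

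For a linear space containing the constants, this is the linear dimension [3]. Thus, for $N\ge\binom{n+2}{2}$, Theorem 1 provides a space of polynomials of VC dimension at most $N$ whose gap is at most $C\omega(N^{1/n})$. No family chosen independently of the problem, linear or not, has a better order.

**Theorem 4.** *Let $n\ge2$, $\rho,L>0$ and $\nu=e^{-\rho t}$. There are $M,r,t_*,c>0$, depending only on $n,\rho,L$, with the following property. For every $N\ge1$ and every family $\mathcal F$ of VC dimension at most $N$, there is a problem satisfying (A1)–(A3) in which every dual function on the ball $|\xi|\le r$ with $\varphi(t_*,\cdot)\in\mathcal F$ satisfies*

$$V(0,x_0)-\varphi(0,x_0)\ge c\,\omega(N^{1/n}).$$

*Proof.* We rescale time so that $e^{4L}=2$. All constants below are independent of $N$ and $\mathcal F$. Fix a positive integer $k$ with $1/k<\min\{1,\rho/L\}$. Let $B\ge2$ be the least power of 2 with $B^{kn}>N$, and write $h=B^{-k}=2^{-m}$. Then $1/h\le2^kN^{1/n}$. Splitting (4) at $t=4m$ shows that $Z=\sum_{j<m}2^jh\,e^{-4\rho j}$ is comparable to $\omega(1/h)$. Hence

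$$c\,\omega(N^{1/n})\le Z\le Ch^{1/k}=C/B. \tag{14}$$

The grid $\Gamma=(h\mathbb Z\cap[0,1))^n$ has more than $N$ points. So it has a nonempty proper subset $A$ such that

$$\min_A\phi\le\max_{\Gamma\setminus A}\phi\qquad\text{for all }\phi\in\mathcal F. \tag{15}$$

We construct a problem of value zero in which the points of $A$ are reached at no cost, while a gain of order $Z$ is available from the points of $\Gamma\setminus A$.

*The data.* Write $\xi=(\xi',\xi_n)$, and take $U=[-1,1]^{n-1}$ and $x_0=0$. Let $\Sigma$ be the union of the segments $[p,p+he_n/2]$ with $p\in\Gamma\setminus A$. The function $\gamma=(h/2-\operatorname{dist}(\cdot,\Sigma))^+$ is 1-Lipschitz, equals $h/2$ on $\Sigma$, and vanishes on $A$. For $0<\delta\le1$, let $\sigma_\delta$ be the 2-Lipschitz function which equals $i\delta$ on $[i\delta-\delta/4,\,i\delta+\delta/4]$ for $i\in\mathbb Z$ and is affine in between.

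We use the following steps, each of length one. Velocities which are not listed are zero, and $\eta\in(0,1]$ is chosen below.

| step | motion | integrand |
|---|---|---|
| move | $\dot\xi'=v$ | $0$ |
| add$(\delta,\kappa)$ | $\dot\xi_n=\kappa\,\sigma_\delta(\xi_1)$ | $\operatorname{dist}(\xi_1,\delta\mathbb Z)$ |
| bend$_\pm$ | $\dot\xi_n=\pm\gamma(\xi)$ | $0$ |
| double | $\dot\xi_n=\xi_n\log2$ | $0$ |
| reward$(j)$ | none | $-\eta\operatorname{dist}(\xi_n,2^jh\mathbb Z)$ |

They are performed in this order:

1. for $i=0,\dots,k-1$: move, add$(1/B,B^{-i})$;
2. move, bend$_-$, bend$_+$;
3. for $j=0,\dots,m-1$: reward$(j)$, double, move, add$(1,-1)$.

Afterwards the motion and the integrand vanish. This defines functions $g^0$ and $f^0$. Let $t_*=2k+2$ be the time between the two bend steps. With the projection $\pi$ onto $Q=[-3,3]^n$, put

$$g=g^0(t,\pi\xi,v)-(\xi-\pi\xi),\qquad f=f^0(t,\xi)+\min\{1,\operatorname{dist}(\xi,[-2,2]^n)\}.$$

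Conditions (A1) and (A3) hold with uniform constants, and we take $r\ge3\sqrt n$. Let $\Delta$ be the difference of two solutions with the same control. Then $|\Delta'|$ is nonincreasing, and

$$\tfrac{d}{dt}|\Delta_n|\le\alpha(t)|\Delta_n|+2|\Delta'|.$$

Here $\alpha=\log2$ in the double steps, $\alpha=1$ in the bend steps, and $\alpha=0$ otherwise. Since $\int_s^t\alpha\le L(t-s)+3$, Gronwall's inequality gives (A2).

*The value is zero.* Call a step *regular* for an admissible pair if the state stays in $Q$ during the step and, in the case of add$(\delta,\kappa)$, $\operatorname{dist}(x_1,\delta\mathbb Z)\le\delta/4$.

As long as all steps are regular, the additions in part 1 are multiples of $h$, the two bend steps cancel, and the additions in part 3 are integers. By induction, $x_n\in2^jh\mathbb Z$ during reward$(j)$. A reward step which begins in $Q$ is itself regular. So the integrand is nonnegative up to the end $t_1$ of the first irregular step, and for all time if there is no such step.

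If the state leaves $Q$ during that step, it has passed at bounded speed from distance $1/2$ to distance 1 from $[-2,2]^n$. This costs at least $ce^{-\rho t_1}$. Otherwise the step is an addition, which costs at least $\delta e^{-\rho t_1}/4$. Thus the cost up to $t_1$ is at least $c/B$ if $t_1\le2k+3$, and at least $ce^{-\rho t_1}$ if $t_1>2k+3$.

The cost after $t_1$ is at least $-\eta\min\{Z,e^{-\rho t_1}/\rho\}$. By (14), a small $\eta$ independent of $N$ makes $J\ge0$ in both cases. The zero control gives $J=0$, because the two bend steps cancel. Hence $V(0,0)=0$.

*The points of $A$.* Let $p\in A$ and write $p_n=\sum_{i<k}j_iB^{-i-1}$ with digits $0\le j_i<B$. In part 1, move $x_1$ to $j_i/B$ before the $i$-th addition. In part 2, move $x'$ to $p'$. The step bend$_-$ leaves $p$ fixed. No cost is incurred, so $W(t_*,p)\le0$.

*The points of $\Gamma\setminus A$.* Start from such a point $p$ at time $t_*$. The step bend$_+$ takes it to $p+he_n/2$. After each doubling, move $x_1$ to $\lfloor x_n\rfloor\in\{0,1\}$. The state then stays in $[0,2]^n$ and the additions cost nothing. During reward$(j)$ we have $\operatorname{dist}(x_n,2^jh\mathbb Z)=2^{j-1}h$. Hence $V(t_*,p)\le-cZ$.

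With $\varepsilon=-\varphi(0,0)$, the inequalities (5) and (15) give

$$-\varepsilon\le\min_A\varphi(t_*,\cdot)\le\max_{\Gamma\setminus A}\varphi(t_*,\cdot)\le-cZ.$$

The assertion follows from (14). □

### 5.4 An Example

The problems of Theorems 2 and 4 have many minimizers. We now show that the worst order also occurs at a unique minimizer with quadratic growth. Let $0<\rho<1$, $k=2/\rho$ and $\sigma(s)=|s|^k\operatorname{sgn}s$. Consider

$$J(x,u)=\int_0^\infty e^{-\rho t}\Big(u^2+x_1^2+\frac{\rho}{16}\,(x_2^2-4x_2^4)\Big)dt, \tag{16}$$

$$\dot x_1=-x_1+u,\qquad\dot x_2=x_2-2x_2^3+\sigma(x_1),\qquad|u|\le1,\qquad x(0)=0. \tag{17}$$

The data are of class $C^2$, and they are polynomial if $k$ is an odd integer. The square $X=[-1,1]^2$ is invariant. Outside it, we replace $\xi_2-2\xi_2^3$ by $-\xi_2$ for $|\xi_2|>1$ and truncate the state arguments of $\sigma$ and $f$ to $[-1,1]$. Then (A1) and (A3) hold. So does (A2) with $L=1$, because $|\Delta_1|$ is nonincreasing and $\frac{d}{dt}|\Delta_2|\le|\Delta_2|+k|\Delta_1|$.

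*Local optimality.* The pair $(x^*,u^*)=(0,0)$, with the adjoint function zero, fulfills the adjoint equation (20) and the conditions (21)–(23) of [11]. Since $f\ge0$ for $|\xi_2|\le1/2$, the linear function $S=0$ verifies optimality within this strip.

*Global optimality.* For an admissible pair put $E=\int_0^\infty e^{-\rho t}(u^2+x_1^2)\,dt$. From $\frac{d}{dt}(e^{-\rho t}x_1^2)\le2e^{-\rho t}x_1u$ we get $e^{-\rho t}x_1^2\le E$. Since $\frac{d}{dt}|x_2|\le|x_2|+|x_1|^k$ and $\rho k=2$,

$$|x_2(t)|\le e^t\int_0^\infty(e^{-\rho s}x_1^2)^{k/2}\,ds\le e^tE^{k/2}.$$

Together with $|x_2|\le1$, this gives

$$\int_0^\infty e^{-\rho t}x_2^4\,dt\le\int_0^\infty e^{-\rho t}x_2^2\,dt\le\Big(\frac1\rho+\frac1{2-\rho}\Big)E\le\frac{2E}{\rho}.$$

Hence $J\ge E/2$. As $|\dot x_1|\le|x_1|+|u|$ and $|\dot x_2|\le|x_1|+|x_2|$, every admissible pair satisfies

$$J(x,u)\ge c\,\big(\|x\|^2_{W^{1,2}_{2,\nu}}+\|u\|^2_{L_{2,\nu}}\big),\qquad\nu=e^{-\rho t}.$$

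*The cost of reaching $(0,s)$.* For $0\le\lambda\le1$, the control $u=\lambda(1-t-t^2)$ on $[0,1]$ gives $x_1=\lambda t(1-t)$. Then $x_2\ge0$ and $|\dot x_2-x_1^k|\le x_2$. It follows that $x_2\le e(\lambda/4)^k\le\lambda$ on $[0,1]$, and that

$$x_2(1)\ge s_1\lambda^k,\qquad s_1=e^{-1}\int_0^1t^k(1-t)^k\,dt.$$

The cost on $[0,1]$ is at most $3\lambda^2$. By continuity in $\lambda$ and by symmetry,

$$W(1,(0,s))\le3(|s|/s_1)^\rho\qquad(|s|\le s_1). \tag{18}$$

*The cost of continuing from $(0,s)$.* Let $0<|s|\le s_1$ and take $u=0$. Then $x_1=0$, and $y(\tau)=x_2(1+\tau)$ satisfies

$$y^2=\frac{s^2e^{2\tau}}{1+2s^2(e^{2\tau}-1)}\ge\frac13\qquad\text{for }e^\tau\ge1/|s|.$$

Integrating $\frac{d}{d\tau}(e^{-\rho\tau}y^2)=e^{-\rho\tau}((2-\rho)y^2-4y^4)$, we find

$$\int_0^\infty e^{-\rho\tau}(y^2-4y^4)\,d\tau=-s^2-(1-\rho)\int_0^\infty e^{-\rho\tau}y^2\,d\tau\le-\frac{1-\rho}{3\rho}\,|s|^\rho.$$

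Thus $V(1,(0,s))\le-\kappa|s|^\rho$ for $|s|\le s_1$, with some $\kappa>0$. By (5) and (18), Lemma 2(b) with $\beta=\rho$ applies to $P(s)=\varphi(1,(0,s_1s))$ for every $\varphi\in Y_d(X)$. Together with Theorem 1, we obtain

$$c\,d^{-\rho}\le G_d(X)\le C\,d^{-\rho}\qquad(d\ge2).$$

For the problem (16), (17), the linear approach therefore proves local optimality of the unique global minimizer, but no polynomial dual function of any degree proves its global optimality.

## References

1. M. Bardi and I. Capuzzo-Dolcetta. Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations. Birkhäuser, Boston, 1997.
2. R.A. DeVore and G.G. Lorentz. Constructive Approximation. Springer-Verlag, Berlin, 1993.
3. R.M. Dudley. Central limit theorems for empirical measures. Ann. Probab., 6:899–929, 1978.
4. W.H. Fleming and D. Vermes. Convex duality approach to the optimal control of diffusions. SIAM J. Control Optim., 27:1136–1155, 1989.
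5. V. Gaitsgory and M. Quincampoix. Linear programming approach to deterministic infinite horizon optimal control problems with discounting. SIAM J. Control Optim., 48:2480–2512, 2009.
6. S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. Proc. 50th IEEE Conference on Decision and Control, 2011.
7. R. Klötzler. On a general conception of duality in optimal control. Proc. Equadiff 4, Prague, 1977.
8. M. Korda, D. Henrion, and C.N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems Control Lett., 100:1–5, 2017.
9. J.B. Lasserre, D. Henrion, C. Prieur, and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. SIAM J. Control Optim., 47:1643–1666, 2008.
10. V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. Constr. Approx., 15:291–300, 1999.
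11. S. Pickenhain and V. Lykina. Sufficiency conditions for infinite horizon optimal control problems. In: A. Seeger (ed.), Recent Advances in Optimization. Springer-Verlag, Berlin, 2006, pp. 217–232.
12. C. Schlosser, M. Tacchi, and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
13. G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity, 12:167–174, 1996.
14. R. Vinter. Convex duality and nonlinear optimal control. SIAM J. Control Optim., 31:518–538, 1993.
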